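\documentclass[11pt,fleqn]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\begin{document}

\title{A short proof of the adaptive rate for spectral density estimation
via wavelet thresholding and information projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the positive estimator of a Gaussian spectral density introduced by
Bigot, Biscay Lirio, Loubes and Mu\~{n}iz Alvarez, in which the thresholded
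wavelet expansion of the periodogram is projected onto an exponential family.
We give a short proof that it exists with probability tending to one and
attains the Kullback-Leibler rate $(n/\log n)^{-2s/(2s+1)}$ over Besov classes,
with deterministic or data-driven thresholds. The projection exists because
the thresholded expansion is itself positive with high probability, and its
loss is bounded by the parallelogram identity for relative entropy. The proof
avoids a step of the original argument that does not hold, and it requires only
$s>1/p$ in place of $s>1/2+1/p$.
\end{abstract}

\section{Introduction}

The second-order structure of a stationary time series is described by its
spectral density. An estimate of this function yields a non-negative definite
estimate of the covariances only if it takes no negative values. It is
therefore useful to have estimators that are positive by construction and that
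also adapt to unknown smoothness.

Adaptation can be achieved by model selection, as in Comte \cite{Comte}, or by
thresholding the wavelet coefficients of the periodogram, as in Neumann
\cite{N}. Positivity can be achieved by information projection onto an
exponential family. This device was analysed by Barron and Sheu \cite{BS} for
probability densities, and was combined with thresholding by Antoniadis and
Bigot \cite{AB} and by Bigot and Van Bellegem \cite{BV}. Bigot, Biscay Lirio,
Loubes and Mu\~{n}iz Alvarez \cite{BBLM} applied it to spectral densities. Their
main result (Theorem 2.6 there, and its data-driven form, Theorem 2.7) gives
the rate $(n/\log n)^{-2s/(2s+1)}$ in Kullback-Leibler divergence when
$\log f$ lies in a ball of $B_{p,q}^{s}$, with $1\leq p\leq2$ and $s>1/2+1/p$.

The proof in \cite{BBLM}, which is the only one we know of, follows the scheme
of \cite{BS}. A quantitative local inversion lemma for the moment map is used
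once to construct the projection of $f$, and a second time to construct the
estimator near it. The input to this lemma is a long computation of the mean
squared error of the thresholded coefficients, which has to be repeated for
random thresholds. Moreover, the smallness condition needed for the second
inversion is not met at the resolution level of the adaptive estimator (see
Remark \ref{rem:gap}).

The proof given here uses no local inversion, no projection of $f$, no bound on
the logarithm of the estimator and no moments of thresholded coefficients. It
has three steps.
\begin{enumerate}
\item On one event of high probability, the thresholded expansion is close to
$f$ both in $L_{2}$ and uniformly, for all thresholds of the right size at
once. In particular it is positive.
\item The divergence from this positive function attains its minimum on the
exponential family, and the minimizer is the estimator.
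\item The parallelogram identity bounds the divergence from $f$ by twice this
minimum plus a squared $L_{2}$ error.
\end{enumerate}
We recover all three theorems of \cite{BBLM}, for the same estimators. The two
adaptive ones are obtained on the larger range $s>1/p$.

Each ingredient is classical, and our contribution is to combine them. The
parallelogram identity is due to Csisz\'{a}r \cite{Cs}. Solving moment equations
by minimizing a coercive convex function is standard for exponential families;
see Brown \cite[Chapter 3]{Brown}, or Dymetman \cite{Dy} for a recent account.
The deterministic analysis of thresholding on the event where all the noise is
small comes from Donoho \cite{Do} and Donoho, Johnstone, Kerkyacharian and
Picard \cite{DJKP}. Our deviation bound for the periodogram is a variant of
Lemma 4.2 of \cite{BBLM} and is proved in full by the same method. The only
results quoted without proof are two standard properties of Besov spaces.

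Section 2 defines the estimators and states the key lemma and the theorems,
whose proofs occupy the Appendix. Since the estimators are unchanged, we refer
to \cite{BBLM} for simulations.

The letter $C$ stands for a constant, not always the same. Both $C$ and the
meaning of ``$n$ large'' may depend on the wavelet basis and on the fixed
parameters $s,p,q,M,M_{\ast},\delta,b,\kappa,K$ introduced below, but never on
$f$. All the results are thus uniform over the class considered.

\section{Statistical framework}

\subsection{The model}

We work under the hypotheses of \cite{BBLM}.

\begin{assump}
\label{a1} The data $X_{1},\ldots,X_{n}$ are consecutive terms of a real
stationary Gaussian sequence with covariances
$\rho(\ell)=\operatorname{cov}(X_{k},X_{k+\ell})$.
\end{assump}

\begin{assump}
\label{a2} The sums $C_{1}=\sum_{\ell\in\mathbb{Z}}|\rho(\ell)|$ and
$C_{2}=\sum_{\ell\in\mathbb{Z}}|\ell|\rho(\ell)^{2}$ are bounded by a constant
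$M_{\ast}$.
\end{assump}

The second hypothesis merges Assumptions 2 and 3 of \cite{BBLM}. For
$\omega\in[0,1]$, the spectral density and the periodogram are
\[
f(\omega)=\frac{1}{2\pi}\sum_{\ell\in\mathbb{Z}}\rho(\ell)e^{2\pi i\ell\omega},
\qquad
I_{n}(\omega)=\frac{1}{2\pi n}\Big|\sum_{k=1}^{n}(X_{k}-\overline{X})
e^{2\pi ik\omega}\Big|^{2},
\]
where $\overline{X}$ is the sample mean. Integrals, inner products and $L_{2}$
norms refer to Lebesgue measure on $[0,1]$. The loss is the Kullback-Leibler
divergence
\[
\Delta(f;\widehat{f})=\int d(f,\widehat{f}),\qquad
d(a,c)=a\log\frac{a}{c}-a+c\quad(a,c>0).
\]
From $1-1/z\leq\log z\leq z-1$ we get
\begin{equation}
0\leq d(a,c)\leq(a-c)^{2}/c. \label{chi}
\end{equation}

\subsection{Estimation by information projection}

Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal
multiresolution analysis. Both are bounded and compactly supported, and $\psi$
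has $m$ vanishing moments. For $j\geq0$ and $0\leq k<2^{j}$, let $\phi_{j,k}$
and $\psi_{j,k}$ be the periodizations of $2^{j/2}\phi(2^{j}\cdot-k)$ and
$2^{j/2}\psi(2^{j}\cdot-k)$. Write $V_{j}$ for the span of the $\phi_{j,k}$ and
$P_{j}$ for the orthogonal projection onto it. At each level the supports have
bounded overlap, so
\begin{equation}
\Big\|\sum_{k}c_{k}\phi_{j,k}\Big\|_{\infty}
+\Big\|\sum_{k}c_{k}\psi_{j,k}\Big\|_{\infty}
\leq C2^{j/2}\max_{k}|c_{k}|. \label{loc}
\end{equation}

Let $1\leq p\leq2$, $1\leq q\leq\infty$ and $s>1/p$, so that
$s^{\ast}=s+1/2-1/p>1/2$. As in \cite{BBLM}, we always suppose $s<m$. With
$\|\cdot\|_{s,p,q}$ the norm of the periodic Besov space $B_{p,q}^{s}$, set
\[
F_{p,q}^{s}(M)=\{f=e^{g}:\ \|g\|_{s,p,q}\leq M\}.
\]
Passing to an equivalent norm, such as the wavelet expression used in
\cite{BBLM}, only changes $M$. We need two standard facts. The first is the
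direct half of the wavelet characterization of $B_{p,q}^{s}$ (see
\cite[Chapter 9]{HKPT}):
\[
\Big(\sum_{k}|\ip{u}{\psi_{j,k}}|^{p}\Big)^{1/p}
\leq C2^{-js^{\ast}}\|u\|_{s,p,q}.
\]
The second is that, for $s>1/p$,
\[
\|u\|_{\infty}\leq C\|u\|_{s,p,q},\qquad
\|uv\|_{s,p,q}\leq C\|u\|_{s,p,q}\|v\|_{s,p,q}.
\]
See \cite[Lemma 2.2 and Theorem 3.2]{NS}, where the product inequality is
attributed to Peetre; the periodic case follows by multiplying by a smooth
cut-off. Summing the exponential series shows that $\|e^{g}\|_{s,p,q}\leq C$
when $\|g\|_{s,p,q}\leq M$. Hence there is a constant $M_{1}$ such that every
$f=e^{g}\in F_{p,q}^{s}(M)$ satisfies
\begin{equation}
M_{1}^{-1}\leq f\leq M_{1},\qquad
\Big(\sum_{k}|\ip{u}{\psi_{j,k}}|^{p}\Big)^{1/p}\leq C2^{-js^{\ast}}
\quad\text{for }u\in\{f,g\},\ j\geq0. \label{besov}
\end{equation}
Smoothness enters the proofs only through (\ref{besov}).

Fix levels $j_{0}\leq j_{1}$, and consider the exponential family
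$\mathcal{E}_{j_{1}}=\{e^{v}:v\in V_{j_{1}}\}$. The information projection
$\Pi h$ of a function $h$ is the element of $\mathcal{E}_{j_{1}}$, if there is
one, such that
\begin{equation}
\ip{\Pi h}{v}=\ip{h}{v}\quad\text{for all }v\in V_{j_{1}}. \label{moment}
\end{equation}
Put $\widehat{a}_{k}=\ip{I_{n}}{\phi_{j_{0},k}}$ and
$\widehat{b}_{j,k}=\ip{I_{n}}{\psi_{j,k}}$, and let $a_{k}$ and $b_{j,k}$ be
the corresponding coefficients of $f$. Let
$\delta_{z}(y)=y\,\mathbf{1}\{|y|\geq z\}$. Given thresholds
$\xi=(\xi_{j})_{j_{0}-1\leq j<j_{1}}$, the thresholded expansion is
\[
\widetilde{f}_{\xi}=\sum_{k}\delta_{\xi_{j_{0}-1}}(\widehat{a}_{k})\phi_{j_{0},k}
+\sum_{j=j_{0}}^{j_{1}-1}\sum_{k}\delta_{\xi_{j}}(\widehat{b}_{j,k})\psi_{j,k}.
\]
The linear and the hard thresholding estimators of \cite{BBLM} are
\[
\widehat{f}^{L}=\Pi(P_{j_{1}}I_{n}),\qquad
\widehat{f}_{\xi}^{HT}=\Pi\widetilde{f}_{\xi}.
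\]
One may also leave the $\widehat{a}_{k}$ unthresholded, as in the simulations
of \cite{BBLM}. Our proofs cover both conventions.

The next lemma contains all that we need about $\Pi$. Its constants do not
involve the dimension of the family.

\begin{lemma}
\label{lem:proj} Let $f=e^{g}$ with $M_{1}^{-1}\leq f\leq M_{1}$, and let
$\|h-f\|_{\infty}\leq1/(3M_{1})$. Then $\Pi h$ exists and is unique. For every
$v\in V_{j_{1}}$ with $\|v-g\|_{\infty}\leq1$,
\[
\Delta(f;\Pi h)\leq C\left(\|h-f\|_{2}^{2}+\|v-g\|_{2}^{2}\right),
\]
where $C$ depends on $M_{1}$ only.
\end{lemma}

\subsection{Linear estimation}

A first consequence is the nonadaptive result, Theorem 2.5 of \cite{BBLM}.

\begin{theorem}
\label{th:lin} Let Assumptions \ref{a1} and \ref{a2} hold, let
$f\in F_{2,2}^{s}(M)$ with $s>1/2$, and let
$2^{j_{1}}\leq n^{1/(2s+1)}<2^{j_{1}+1}$. For each $\lambda\geq1$ and all
$n\geq n_{0}(\lambda)$, with probability at least $1-C/\lambda$, the estimator
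$\widehat{f}^{L}$ exists and
\[
\Delta(f;\widehat{f}^{L})\leq C\lambda\,n^{-\frac{2s}{2s+1}}.
\]
Here $C$ does not depend on $\lambda$, and $n_{0}(\lambda)$ does not depend
on $f$.
\end{theorem}

\subsection{Adaptive estimation}

For the adaptive estimators we write $t=t_{n}=\sqrt{(\log n)/n}$, and take
levels that do not depend on $s$:
\begin{equation}
2^{j_{0}-1}\leq\log n\leq2^{j_{0}},\qquad
2^{j_{1}-1}\leq\frac{n}{\log n}=t^{-2}\leq2^{j_{1}}. \label{levels}
\end{equation}

\subsubsection{Known bound on $f$}

With $C_{\ast}=\sqrt{C_{2}+39C_{1}^{2}}/(2\pi)$, the deterministic thresholds
of \cite{BBLM} are
\begin{equation}
\xi_{j}=4\|f\|_{\infty}\left(\sqrt{\delta}\,t
+\delta\,2^{j/2}\|\psi\|_{\infty}t^{2}\right)+\frac{2C_{\ast}}{\sqrt{n}}.
\label{xi}
\end{equation}

\begin{theorem}
\label{th:known} Let Assumptions \ref{a1} and \ref{a2} hold, and let
$f\in F_{p,q}^{s}(M)$ with $1\leq p\leq2$ and $s>1/p$. Use the levels
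(\ref{levels}) and the thresholds (\ref{xi}) with $\delta\geq4$. For $n$ large,
with probability at least $1-4/(n\log n)$, the estimator
$\widehat{f}_{\xi}^{HT}$ exists and
\[
\Delta\big(f;\widehat{f}_{\xi}^{HT}\big)
\leq C\left(\frac{n}{\log n}\right)^{-\frac{2s}{2s+1}}.
\]
\end{theorem}

This contains Theorem 2.6 of \cite{BBLM}, which asserts the same rate in the
$\mathcal{O}_{p}$ sense for $s>1/2+1/p$ and $\delta\geq6$.

\subsubsection{Estimated bound on $f$}

Divide $[0,1]$ into $2^{J_{n}}$ equal cells. The functions that are polynomials
of degree at most $r$ on each cell form a space of dimension
$N_{n}=(r+1)2^{J_{n}}$. Let $f_{n}$ and $\widehat{f}_{n}$ be the orthogonal
projections of $f$ and $I_{n}$ onto this space. The data-driven thresholds of
\cite{BBLM} are
\begin{equation}
\widehat{\xi}_{j}=4\|\widehat{f}_{n}\|_{\infty}
\left(\frac{\sqrt{\delta}}{1-b}\,t
+\frac{\delta}{(1-b)^{2}}\,2^{j/2}\|\psi\|_{\infty}t^{2}\right)+2t.
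\label{xihat}
\end{equation}

\begin{theorem}
\label{th:unknown} Let Assumptions \ref{a1} and \ref{a2} hold, and let
$f\in F_{p,q}^{s}(M)$ with $1\leq p\leq2$ and $s>1/p$. Use the levels
(\ref{levels}) and the thresholds (\ref{xihat}) with $\delta\geq4$ and
$b\in[3/4,1)$. Fix any $\kappa>0$, and suppose that
\[
\|f-f_{n}\|_{\infty}\leq\frac{1}{4}\|f\|_{\infty},\qquad
N_{n}\leq\frac{\kappa}{(r+1)^{2}}\frac{n}{\log n}.
\]
For $n$ large, with probability at least $1-C/\log n$, the estimator
$\widehat{f}_{\widehat{\xi}}^{HT}$ exists and
\[
\Delta\big(f;\widehat{f}_{\widehat{\xi}}^{HT}\big)
\leq C\left(\frac{n}{\log n}\right)^{-\frac{2s}{2s+1}}.
\]
\end{theorem}

This contains Theorem 2.7 of \cite{BBLM}, where $s>1/2+1/p$, $\delta=6$ and
$\kappa$ is a particular numerical constant.

\begin{remark}
\label{rem:gap} Let $A_{j_{1}}$ be the best constant in
$\|v\|_{\infty}\leq A_{j_{1}}\|v\|_{2}$ on $V_{j_{1}}$. The local inversion
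lemma \cite[Lemma 2.4]{BBLM} requires the Euclidean error of the coefficients
to be at most a constant times $1/A_{j_{1}}$. To apply it, the proof of
\cite[Theorem 2.6]{BBLM} asserts that
$A_{j_{1}}^{2}(n/\log n)^{-2s/(2s+1)}\rightarrow0$. But
$A_{j_{1}}^{2}=\|\sum_{k}\phi_{j_{1},k}^{2}\|_{\infty}\geq2^{j_{1}}\geq n/\log n$,
so this quantity tends to infinity. Lemma \ref{lem:proj} has no such
requirement.
\end{remark}

\section{Appendix}

\subsection{Technical results for the projection and the periodogram}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
The hypothesis gives $h\geq2f/3$. Since $e^{z}-1-z\geq|z|-1$ for all real $z$,
taking $z=v-\log h$ gives
\[
\Delta(h;e^{v})=\int h\,(e^{z}-1-z)\geq\int h\,(|v-\log h|-1).
\]
So the smooth, strictly convex function $v\mapsto\Delta(h;e^{v})$ tends to
infinity at infinity on the finite-dimensional space $V_{j_{1}}$. It therefore
has exactly one critical point, which is its minimizer. Its differential at $v$
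is $\ip{e^{v}-h}{\cdot\,}$, so the critical point equation is (\ref{moment}).
Thus $\Pi h$ exists, is unique, and minimizes $\Delta(h;\cdot)$ on
$\mathcal{E}_{j_{1}}$.

Now $h$ is the midpoint of the positive functions $f$ and $2h-f$. Because
$d(a,c)-a\log a$ is affine in $a$, the expression
$d(f,c)+d(2h-f,c)-2d(h,c)$ does not depend on $c$. Evaluating it at $c=h$ gives
the parallelogram identity
\[
d(f,c)+d(2h-f,c)=2d(h,c)+d(f,h)+d(2h-f,h).
\]
By (\ref{chi}), it follows that $d(f,c)\leq2d(h,c)+2(h-f)^{2}/h$ pointwise, for
every $c>0$. Take $c=\Pi h$ and integrate. Using the minimality of $\Pi h$ and
then (\ref{chi}) again, we get for $v$ as in the statement
\[
\Delta(f;\Pi h)\leq2\Delta(h;e^{v})+2\int\frac{(h-f)^{2}}{h}
\leq2eM_{1}\|h-e^{v}\|_{2}^{2}+3M_{1}\|h-f\|_{2}^{2}.
\]
Finally, $|h-e^{v}|\leq|h-f|+eM_{1}|v-g|$ by the mean value theorem.
\end{proof}

\begin{lemma}
\label{lem:dev} Under Assumptions \ref{a1} and \ref{a2}, let $u$ be a bounded
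real function and $W=\ip{I_{n}-f}{u}$. Then
\begin{equation}
\mathbb{E}W^{2}\leq C\|u\|_{2}^{2}/n. \label{mse}
\end{equation}
If moreover $\|u\|_{2}=1$ and $f\geq M_{1}^{-1}$, then for $n$ large,
independently of $u$,
\begin{equation}
\mathbb{P}\left(|W|>4\|f\|_{\infty}(t+\|u\|_{\infty}t^{2})\right)\leq2n^{-2}.
\label{dev}
\end{equation}
\end{lemma}

\begin{proof}
Let $u_{\ell}=\int u(\omega)\cos(2\pi\ell\omega)\,d\omega$ and
$T_{u}=(u_{k-l})_{1\leq k,l\leq n}$. For $y\in\mathbb{R}^{n}$ we have
$y^{T}T_{u}y=\int u(\omega)|\sum_{k}y_{k}e^{2\pi ik\omega}|^{2}d\omega$, and
Bessel's inequality gives $\sum_{\ell}u_{\ell}^{2}\leq\|u\|_{2}^{2}$. So the
operator and Frobenius norms satisfy
\[
\|T_{u}\|_{\op}\leq\|u\|_{\infty},\qquad\|T_{u}\|_{F}\leq\sqrt{n}\,\|u\|_{2}.
\]
Let $H$ be the orthogonal projection of $\mathbb{R}^{n}$ onto the vectors with
zero sum. The centred Gaussian vector $Y=(X_{k}-\overline{X})_{k}/\sqrt{2\pi}$
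has covariance $S=HT_{f}H$, and $\ip{I_{n}}{u}=Y^{T}T_{u}Y/n$. Hence
$\ip{I_{n}}{u}$ has the law of $\varepsilon^{T}A\varepsilon$, where
$\varepsilon$ is standard Gaussian and $A=S^{1/2}T_{u}S^{1/2}/n$. This matrix
satisfies
\begin{equation}
\|A\|_{\op}\leq\|f\|_{\infty}\|u\|_{\infty}/n,\qquad
\|A\|_{F}\leq\|f\|_{\infty}\|u\|_{2}/\sqrt{n}. \label{A}
\end{equation}
Note also that $\|f\|_{\infty}\leq M_{\ast}$.

\smallskip\noindent\textbf{Bias:} The matrix
$T_{f}-S=(\mathrm{Id}-H)T_{f}+HT_{f}(\mathrm{Id}-H)$ is a sum of two matrices
of rank at most one and norm at most $\|f\|_{\infty}$. Thus
$\|T_{f}-S\|_{F}\leq2\|f\|_{\infty}$, and $\tr A=\tr(ST_{u})/n$ differs from
$\tr(T_{f}T_{u})/n$ by at most $2\|f\|_{\infty}\|u\|_{2}/\sqrt{n}$. Next, by
$\min(1,z)\leq\sqrt{z}$ and the Cauchy-Schwarz inequality,
\[
\Big|\ip{f}{u}-\frac{\tr(T_{f}T_{u})}{n}\Big|
=\frac{1}{2\pi}\Big|\sum_{\ell}\min\Big(1,\frac{|\ell|}{n}\Big)\rho(\ell)u_{\ell}\Big|
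\leq\sqrt{\frac{C_{2}}{n}}\,\|u\|_{2}.
\]
Therefore $|\mathbb{E}W|\leq C\|u\|_{2}/\sqrt{n}$.

\smallskip\noindent\textbf{Fluctuation:} The variable $Z=W-\mathbb{E}W$ has the
law of $\sum_{i}\alpha_{i}(\varepsilon_{i}^{2}-1)$, where the $\alpha_{i}$ are
the eigenvalues of $A$. Its variance is $2\|A\|_{F}^{2}$, which proves
(\ref{mse}). For the tails we use the usual Chernoff argument (see Laurent and
Massart \cite{LM} and Bechar \cite{Be}). We may assume $A\neq0$. From
$-z-\frac{1}{2}\log(1-2z)\leq z^{2}/(1-2|z|)$ for $|z|<1/2$, we obtain
\[
\log\mathbb{E}e^{\pm\lambda Z}
\leq\frac{\lambda^{2}\|A\|_{F}^{2}}{1-2\lambda\|A\|_{\op}}
\qquad\text{for }0<2\lambda\|A\|_{\op}<1.
\]
For $x>0$, Markov's inequality with
$\lambda=\sqrt{x}/(\|A\|_{F}+2\|A\|_{\op}\sqrt{x})$ gives
\[
\mathbb{P}\left(|Z|>2\|A\|_{F}\sqrt{x}+2\|A\|_{\op}\,x\right)\leq2e^{-x}.
\]
Take $\|u\|_{2}=1$ and $x=2\log n$. By (\ref{A}), with probability at least
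$1-2n^{-2}$, we have $|Z|\leq\|f\|_{\infty}(3t+4\|u\|_{\infty}t^{2})$. For $n$
large, $|\mathbb{E}W|\leq t/M_{1}\leq\|f\|_{\infty}t$, and (\ref{dev}) follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:lin}}

Write $P=P_{j_{1}}$. Summing (\ref{mse}) over the $\phi_{j_{1},k}$ and using
Markov's inequality, we have $\|PI_{n}-Pf\|_{2}^{2}\leq\lambda2^{j_{1}}/n$ with
probability at least $1-C/\lambda$. On this event (\ref{loc}) gives
$\|PI_{n}-Pf\|_{\infty}\leq C2^{j_{1}}\sqrt{\lambda/n}$, which tends to zero
because $s>1/2$. For $u\in\{f,g\}$, (\ref{besov}) and (\ref{loc}) give
\[
\|Pu-u\|_{2}^{2}\leq C2^{-2j_{1}s},\qquad
\|Pu-u\|_{\infty}\leq C2^{-j_{1}(s-1/2)}\rightarrow0.
\]
For $n\geq n_{0}(\lambda)$, Lemma \ref{lem:proj} therefore applies with
$h=PI_{n}$ and $v=Pg$. It shows that $\widehat{f}^{L}$ exists and that
$\Delta(f;\widehat{f}^{L})\leq C(\lambda2^{j_{1}}/n+2^{-2j_{1}s})
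\leq C\lambda n^{-2s/(2s+1)}$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{th:known}}

Both adaptive theorems follow from one statement about all thresholds of the
right size. Put
\[
\tau_{j}=4\|f\|_{\infty}\left(t+2^{j/2}\|\psi\|_{\infty}t^{2}\right),
\]
and note that $2^{j/2}t\leq1$ for $j<j_{1}$, by (\ref{levels}).

\begin{proposition}
\label{prop} Let Assumptions \ref{a1} and \ref{a2} hold, let
$f\in F_{p,q}^{s}(M)$ with $1\leq p\leq2$ and $s>1/p$, use the levels
(\ref{levels}), and fix $K>0$. For $n$ large, there is an event $\Omega_{n}$ of
probability at least $1-4/(n\log n)$ on which the following holds. For every
$\xi$ such that
\begin{equation}
2\tau_{j}\leq\xi_{j}\leq Kt\qquad(j_{0}-1\leq j<j_{1}), \label{adm}
\end{equation}
the estimator $\widehat{f}_{\xi}^{HT}$ exists and
$\Delta(f;\widehat{f}_{\xi}^{HT})\leq Ct^{4s/(2s+1)}$.
\end{proposition}

\begin{proof}
For $n$ large, $2^{j_{0}}$ exceeds the diameters of the supports of $\phi$ and
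$\psi$. Then $\|\psi_{j,k}\|_{\infty}=2^{j/2}\|\psi\|_{\infty}$ for
$j\geq j_{0}$, and $\|\phi_{j_{0},k}\|_{\infty}\leq C/t$. Apply (\ref{dev}) to
the $2^{j_{1}}\leq2n/\log n$ functions $\phi_{j_{0},k}$ and $\psi_{j,k}$,
$j_{0}\leq j<j_{1}$. This gives an event $\Omega_{n}$ of the stated probability
on which, for all these indices,
\[
|\widehat{a}_{k}-a_{k}|\leq Ct,\qquad|\widehat{b}_{j,k}-b_{j,k}|\leq\tau_{j}.
\]
We work on $\Omega_{n}$, and the rest of the proof is deterministic.

\smallskip\noindent\textbf{Coefficients:} If $|\widehat{b}_{j,k}|<\xi_{j}$, the
error after thresholding is $|b_{j,k}|\leq\xi_{j}+\tau_{j}$. Otherwise the
error is at most $\tau_{j}\leq\xi_{j}-\tau_{j}\leq|b_{j,k}|$. In both cases
\[
|\delta_{\xi_{j}}(\widehat{b}_{j,k})-b_{j,k}|\leq\min(|b_{j,k}|,2Kt).
\]
Thresholding moves each $\widehat{a}_{k}$ by at most $Kt$. At the omitted
levels $j\geq j_{1}$, the coefficients of $f$ and of $g=\log f$ are at most
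$C2^{-j_{1}/2}\leq Ct$ in absolute value, by (\ref{besov}). Hence, by
(\ref{besov}) again, each of the two functions $w=\widetilde{f}_{\xi}-f$ and
$w=P_{j_{1}}g-g$ satisfies, for all $j\geq j_{0}$ and all $k$,
\begin{equation}
|\ip{w}{\phi_{j_{0},k}}|\leq Ct,\quad|\ip{w}{\psi_{j,k}}|\leq Ct,\quad
\sum_{l}|\ip{w}{\psi_{j,l}}|^{p}\leq C2^{-jps^{\ast}}. \label{w}
\end{equation}

\smallskip\noindent\textbf{Norms:} Combining (\ref{w}) with Parseval's identity
and with (\ref{loc}), we find
\begin{align*}
\|w\|_{2}^{2}&\leq C2^{j_{0}}t^{2}
+C\sum_{j\geq j_{0}}\min\left(2^{j}t^{2},\,t^{2-p}2^{-jps^{\ast}}\right)
\leq Ct^{4s/(2s+1)},\\
\|w\|_{\infty}&\leq C2^{j_{0}/2}t
+C\sum_{j\geq j_{0}}\min\left(2^{j/2}t,\,2^{-j(s^{\ast}-1/2)}\right)
\leq Ct^{1-1/(2s^{\ast})}.
\end{align*}
Indeed, each minimum is taken between an increasing and a decreasing geometric
sequence, so each sum is at most a constant times the value where the two
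cross. They cross at $2^{j}=t^{-2/(2s+1)}$ in the first line, because
$1+ps^{\ast}=p(s+1/2)$, and at $2^{j}=t^{-1/s^{\ast}}$ in the second. The terms
containing $2^{j_{0}}\leq2\log n$ are of smaller order.

Since $s^{\ast}>1/2$, the bound on $\|w\|_{\infty}$ tends to zero. For $n$
large, Lemma \ref{lem:proj} therefore applies with $h=\widetilde{f}_{\xi}$ and
$v=P_{j_{1}}g$, and gives both assertions.
\end{proof}

The thresholds (\ref{xi}) satisfy $\xi_{j}\geq2\tau_{j}$ because
$\delta\geq4$. They satisfy $\xi_{j}\leq Kt$ for a suitable constant $K$,
because $2^{j/2}t\leq1$ and because $\|f\|_{\infty}$ and $C_{\ast}$ are
bounded. As $t^{4s/(2s+1)}=(n/\log n)^{-2s/(2s+1)}$, Proposition \ref{prop}
proves Theorem \ref{th:known}.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{th:unknown}}

It is enough to show that, with probability at least $1-C/\log n$,
\begin{equation}
\tfrac{1}{4}\|f\|_{\infty}\leq\|\widehat{f}_{n}\|_{\infty}\leq C. \label{pilot}
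\end{equation}
Indeed, since $1/(1-b)\geq4$ and $\delta\geq4$, the thresholds (\ref{xihat})
then satisfy (\ref{adm}) for a fixed $K$. Proposition \ref{prop} holds on
$\Omega_{n}$ for all such thresholds simultaneously, so it does not matter that
$\widehat{\xi}$ depends on the data.

Let $L_{1},\ldots,L_{N_{n}}$ be the Legendre polynomials of degree at most $r$,
transported to the cells and normalized in $L_{2}$. They form an orthonormal
basis of the space of piecewise polynomials, and at most $r+1$ of them are
non-zero at a point $\omega$ inside a cell. Hence
\[
\|L_{i}\|_{\infty}\leq\sqrt{(2r+1)2^{J_{n}}}\leq\sqrt{2N_{n}}
\leq\frac{\sqrt{2\kappa}}{(r+1)t},\qquad
\sum_{i}|L_{i}(\omega)|\leq\frac{\sqrt{2\kappa}}{t}.
\]

\noindent\textbf{Upper bound:} By (\ref{dev}), with probability at least
$1-2N_{n}/n^{2}$ we have $|\ip{I_{n}-f}{L_{i}}|\leq Ct$ for all $i$. Then
$\|\widehat{f}_{n}-f_{n}\|_{\infty}\leq C$, while
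$\|f_{n}\|_{\infty}\leq\frac{5}{4}M_{1}$.

\smallskip\noindent\textbf{Lower bound:} Since
$\|f_{n}\|_{\infty}\geq\frac{3}{4}\|f\|_{\infty}$, there is a non-random point
$\omega$ inside a cell with $|f_{n}(\omega)|\geq\frac{1}{2}\|f\|_{\infty}$. The
function $u=\sum_{i}L_{i}(\omega)L_{i}$ satisfies
$\|u\|_{2}^{2}\leq2\kappa/t^{2}$ and
$\ip{I_{n}-f}{u}=\widehat{f}_{n}(\omega)-f_{n}(\omega)$. By (\ref{mse}) and
Markov's inequality,
\[
\mathbb{P}\left(|\widehat{f}_{n}(\omega)-f_{n}(\omega)|
>\tfrac{1}{4}\|f\|_{\infty}\right)\leq\frac{C}{nt^{2}}=\frac{C}{\log n}.
\]
Outside this event,
$\|\widehat{f}_{n}\|_{\infty}\geq|\widehat{f}_{n}(\omega)|
\geq\frac{1}{4}\|f\|_{\infty}$. This establishes (\ref{pilot}) and the
theorem.\ \rule{0.5em}{0.5em}

\begin{thebibliography}{99}

\bibitem{AB} A. Antoniadis and J. Bigot. Poisson inverse problems.
\emph{Ann. Statist.} 34 (2006), 2132--2158.

\bibitem{BS} A. R. Barron and C.-H. Sheu. Approximation of density functions by
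sequences of exponential families. \emph{Ann. Statist.} 19 (1991), 1347--1369.

\bibitem{Be} I. Bechar. A Bernstein-type inequality for stochastic processes of
quadratic forms of Gaussian variables. arXiv:0909.3595, 2009.

\bibitem{BBLM} J. Bigot, R. J. Biscay Lirio, J.-M. Loubes and L. Mu\~{n}iz
Alvarez. Adaptive estimation of spectral densities via wavelet thresholding and
information projection. arXiv:0912.2026, 2009.

\bibitem{BV} J. Bigot and S. Van Bellegem. Log-density deconvolution by wavelet
thresholding. TSE Working Paper 09-011, 2009.

\bibitem{Brown} L. D. Brown. \emph{Fundamentals of Statistical Exponential
Families}. Institute of Mathematical Statistics, Hayward, 1986.

\bibitem{Comte} F. Comte. Adaptive estimation of the spectrum of a stationary
Gaussian sequence. \emph{Bernoulli} 7 (2001), 267--298.

\bibitem{Cs} I. Csisz\'{a}r. $I$-divergence geometry of probability
distributions and minimization problems. \emph{Ann. Probab.} 3 (1975),
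146--158.

\bibitem{Do} D. L. Donoho. De-noising by soft-thresholding. \emph{IEEE Trans.
Inform. Theory} 41 (1995), 613--627.

\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard.
Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. Ser. B} 57 (1995),
301--369.

\bibitem{Dy} M. Dymetman. Exponential families from a single KL identity.
arXiv:2604.28036, 2026.

\bibitem{HKPT} W. H\"{a}rdle, G. Kerkyacharian, D. Picard and A. Tsybakov.
\emph{Wavelets, Approximation, and Statistical Applications}. Lecture Notes in
Statistics 129, Springer, New York, 1998.

\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic
functional by model selection. \emph{Ann. Statist.} 28 (2000), 1302--1338.

\bibitem{N} M. H. Neumann. Spectral density estimation via nonlinear wavelet
methods for stationary non-Gaussian time series. \emph{J. Time Ser. Anal.} 17
(1996), 601--633.

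\bibitem{NS} V. K. Nguyen and W. Sickel. On a problem of Jaak Peetre concerning
pointwise multipliers of Besov spaces. arXiv:1703.03246, 2017.

\end{thebibliography}

\end{document}
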